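\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Union Bounds on the Spectral Norm]{The Limits of Union Bounds on the Spectral Norm of Sub-Weibull Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $n\times n$ symmetric random matrix with independent symmetric Weibull entries of shape $0<\alpha\le1$. Net and chaining arguments bound $\|X\|$ by covering the matrices of large norm with half-spaces and adding up the probabilities. We determine, up to constants depending on $\alpha$, the best bound that any such cover gives. It is $\sqrt n$ for $\alpha>2/3$, $\sqrt{n\log\log n}$ for $\alpha=2/3$, and $n^{(2-2\alpha)/(2-\alpha)}$ for $\alpha<2/3$, although $\|X\|$ has order $\sqrt n$ in all three cases. If a variance pattern is allowed, such covers can fail for every $\alpha<1$, and the largest possible loss is $n^{(1-\alpha)/2}$ up to logarithmic factors.
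\end{abstract}

\maketitle

\section{Introduction and Main Results}

Nonasymptotic bounds on the spectral norm are among the basic tools of random matrix theory. Let $X$ be an $n\times n$ symmetric matrix whose entries on and above the diagonal are independent and centered. Its spectral norm $\|X\|$ is the supremum of the linear forms $x^{\top}Xy$ over unit vectors $x,y$. The most direct way to bound it is to control finitely many linear forms by a union bound and to recover the others by geometry. This paper asks how heavy the entries can be before that approach stops giving the right answer. We measure their tails by
$$\|\eta\|_{\psi_\alpha}=\inf\{K>0:\ \EE\exp(|\eta|^\alpha/K^\alpha)\le2\}.$$

For sub-Gaussian entries, a single net of the sphere gives the correct order $\sqrt n$ \cite[Theorem 4.4.5]{Ver}. For sub-exponential entries the same argument gives only $n$. Dai, Su and Wang \cite{DSW}, using an idea of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}, cut each unit vector into slices according to the size of its coordinates and use a separate net for each slice. When $\|X_{ij}\|_{\psi_1}\le1$, their theorem gives the case $\alpha=1$ of
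\begin{equation}\label{true}
\PP\{\|X\|>t\}\le C\exp(-ct^\alpha),\qquad t\ge C\sqrt n .
\end{equation}
In their Section 5 they observe that their chaining does not adapt to $\alpha<1$.

The inequality itself survives. Call $\xi$ a \emph{Weibull} variable if it is symmetric and $\PP\{|\xi|>x\}=e^{-x^\alpha}$ for $x\ge0$. For $X_{ij}=b_{ij}\xi_{ij}$ with $b_{ij}\ge0$ and independent Weibull $\xi_{ij}$, the results of Bandeira and van Handel \cite{BvH} and of Lata{\l}a, van Handel and Youssef \cite{LvHY} give
\begin{equation}\label{lvhy}
\sigma\lesssim\EE\|X\|\lesssim\sigma+\max_{i,j}b_{ij}\log^{1/\alpha}n,\qquad \sigma=\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}.
\end{equation}
Here and below, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$. Dai and Su \cite{DS} proved the corresponding deviation inequalities, which yield \eqref{true} for every $0<\alpha\le1$. These results rest on the trace method, so they do not tell us whether some better chaining would also work.

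To make the question precise, let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices. A \emph{half-space} is a set $\{M\in\mathcal S_n:f(M)>s\}$ with $f$ linear and $s\in\RR$. Define
$$
\UU_X(t)=\inf\Big\{\sum_k\PP\{X\in H_k\}:\ \{M\in\mathcal S_n:\|M\|>t\}\subset\bigcup_kH_k\Big\},
$$
where the infimum is over countable families of half-spaces. Clearly $\PP\{\|X\|>t\}\le\UU_X(t)$. A net or chaining argument, such as the slicing scheme of \cite{DSW}, lists inequalities $f_k(X)\le s_k$ that together force $\|X\|\le t$, and then sums their failure probabilities. Thus $\UU_X(t)$ is the best tail bound that any argument of this kind can produce.

This is a tail version of the convex hull method studied by Lata{\l}a \cite{Lat23}. For exponential variables that method is sharp for every norm, by a theorem of Talagrand \cite{Tal}; see also \cite{Lat09}, and \cite{HWW} for general log-concave tails. Lata{\l}a showed that it remains sharp for Euclidean norms under much heavier tails, and asked what happens for Weibull variables with $\alpha<1$. For these variables Bogucki \cite{Bog} had shown that the generic chaining bound cannot be reversed. The closest result to ours is that of Hu and Wang \cite{HW}, who answered Lata{\l}a's question: for each $\alpha<1$, no constant makes the convex hull bound sharp for all finite index sets. That statement does not decide what happens for a given norm. We determine the exact loss for the spectral norm. Set
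$$
\tau_n=\begin{cases}\sqrt n,&2/3<\alpha\le1,\\ \sqrt{n\log\log n},&\alpha=2/3,\\ n^{(2-2\alpha)/(2-\alpha)},&0<\alpha<2/3.\end{cases}
$$

\begin{theorem}\label{main}
Let $0<\alpha\le1$ and $n\ge n_0(\alpha)$, and let $X\in\mathcal S_n$ have independent entries on and above the diagonal.
\begin{enumerate}
\item[(i)] If the entries are Weibull, then
$$\UU_X(t)\ge1/2\qquad\text{for all }t\le c\tau_n.$$
\item[(ii)] If the entries are centered and $\|X_{ij}\|_{\psi_\alpha}\le1$, then
$$\UU_X(t)\le\exp(-ct^\alpha)\qquad\text{for all }t\ge C\tau_n.$$
\end{enumerate}
\end{theorem}

A Weibull variable has $\|\xi\|_{\psi_\alpha}=2^{1/\alpha}$, so the two parts match. The exponent $t^\alpha$ is also optimal, because $\|X\|\ge|X_{11}|$. Hence a union bound can extend the theorem of \cite{DSW} to the form \eqref{true} exactly when $\alpha>2/3$.

For structured matrices, the sub-exponential case is the true boundary.

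\begin{theorem}\label{struct}
Let $0<\alpha<1$ and $n\ge n_0(\alpha)$. Let $X\in\mathcal S_n$ have entries $X_{ij}=b_{ij}\xi_{ij}$, where $(\xi_{ij})_{i\le j}$ are independent Weibull variables, and let $\sigma>0$ be as in \eqref{lvhy}.
\begin{enumerate}
\item[(i)] There is a pattern $b_{ij}\in\{0,1\}$ for which $\EE\|X\|\asymp\sigma$ and
$$\UU_X\big(c\,\sigma n^{(1-\alpha)/2}\log^{-1/2}n\big)\ge1/2.$$
\item[(ii)] For every pattern $b_{ij}\ge0$,
$$\UU_X\big(C\sigma n^{(1-\alpha)/2}\log^{1/\alpha}n\big)\le1/n.$$
\end{enumerate}
\end{theorem}

The number $\tau_n$ also has a meaning that does not refer to a method of proof. It is the order of the largest expected norm of a random symmetric matrix, with arbitrarily dependent entries, whose linear forms have moments no larger than those of the Weibull matrix (Theorem \ref{dep}).

For the lower bounds we construct a random matrix of large norm that falls in each unlikely half-space no more often than $X$ does. The principle that convex hull bounds transfer to such weakly dominated vectors is taken from \cite[Proposition 1]{Lat09}. For Theorem \ref{main} our matrix has rank one, and at $\alpha=2/3$ it has about $\log\log n$ scales, of which a given moment effectively sees only a bounded number. For the upper bounds we keep the slicing of \cite{ALPT,DSW}. Instead of approximating every slice by a nearby point, we write most slices as averages of much longer vectors taken from much smaller sets.

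Section 2 contains the lemmas. Sections 3 and 4 prove parts (i) and (ii) of Theorem \ref{main}. Section 5 treats structured matrices and dependent entries.

\section{Basic Lemmas}

Throughout, $0<\alpha\le1$ is fixed and $n$ is large. For a vector or matrix $a$, we write $|a|$ for the Euclidean norm of its entries and $\|a\|_\infty$ for their largest modulus. The entrywise scalar product is $\langle\cdot,\cdot\rangle$, and $B_1,B_2,B_\infty$ are the usual unit balls. A vector is $k$-sparse if it has at most $k$ nonzero coordinates. The letters $\eps,\eps'$ denote independent vectors of independent uniform signs. For $p\ge1$ put
$$\varphi_p(a)=\sqrt p\,|a|+p^{1/\alpha}\|a\|_\infty,\qquad D_p=B_\infty\cap\sqrt p\,B_2 .$$
Note that $\varphi_{\lambda p}\le\lambda^{1/\alpha}\varphi_p$ for $\lambda\ge1$. The first two lemmas collect known estimates.

\begin{lemma}\label{scalar}
Let $a\ne0$ and $S=\sum_ia_i\xi_i$, with independent $\xi_i$.
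\begin{enumerate}
\item[(a)] If the $\xi_i$ are Weibull, then $\|S\|_{L_p}\asymp\varphi_p(a)$ for $p\ge2$. Moreover, there is $c_0=c_0(\alpha)>0$ such that
$$\PP\{S>c_0\varphi_2(a)\}\ge1/3,\qquad \PP\{S>c_0\varphi_p(a)\}\ge e^{-p}\quad(p\ge2).$$
\item[(b)] If the $\xi_i$ are centered and $\|\xi_i\|_{\psi_\alpha}\le2^{1/\alpha}$, then $\|S\|_{L_p}\lesssim\varphi_p(a)$ for $p\ge2$. Consequently
$$\PP\{|S|>s\varphi_q(a)\}\le\exp(-cs^\alpha q)\qquad(q\ge1,\ s\ge C).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \cite[Theorem 1.1]{HMO}, $\|S\|_{L_p}\asymp\sqrt p\,|a|+p^{1/\alpha}\|a\|_{\ell_p}$. The moment estimate follows, since
$$p^{1/\alpha}\|a\|_{\ell_p}\le p^{2/(\alpha p)}|a|^{2/p}\big(p^{1/\alpha}\|a\|_\infty\big)^{1-2/p}\lesssim\varphi_p(a).$$
In particular $\|S\|_{L_{2p}}\lesssim\|S\|_{L_p}$. The Paley--Zygmund inequality for $|S|^p$ and symmetry give $\PP\{S>c\varphi_p(a)\}\ge e^{-Kp}$ for some $K=K(\alpha)\ge1$. Replacing $p$ by $p/K$ proves the tail estimate for $p\ge2K$.

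Now let $|a|=1$ and $0<\delta<1$. If $\|a\|_\infty\le\sqrt\delta$, the Berry--Esseen theorem gives $\PP\{|S|\le\delta\}\lesssim\sqrt\delta$. Otherwise, conditioning on all variables but the one with the largest coefficient gives $\PP\{|S|\le\delta\}\le\sup_x\PP\{|\xi_1-x|\le\sqrt\delta\}$. So $\PP\{S>\delta\}\ge1/3$ for a small $\delta=\delta(\alpha)$. As $\varphi_p(a)\lesssim1$ for $p\le2K$ and $1/3>e^{-2}$, the remaining claims follow.

(b) We have $\PP\{|\xi_i|>x\}\le2e^{-x^\alpha/2}$. The moment bound therefore follows from (a) by symmetrization and the comparison principle \cite[Lemma 4.6]{LT}. For the tail bound, apply Markov's inequality with $p=cs^\alpha q$.
\end{proof}

\begin{lemma}\label{rad}
For every vector $a$, matrix $A$ and $p\ge2$,
\begin{align}
\|\langle a,\eps\rangle\|_{L_p}&\le\sqrt p\,|a|,\qquad \|\eps^\top A\eps'\|_{L_p}\le p|A|,\label{khin}\\
\|\langle a,\eps\rangle\|_{L_p}&\asymp h_p(a):=\sup_{x\in D_p}\langle a,x\rangle,\label{hit}\\
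\|\eps^\top A\eps'\|_{L_p}&\lesssim\sqrt p\,|A|+\sup_{x,y\in D_p}x^\top Ay.\label{chaos}
\end{align}
\end{lemma}

\begin{proof}
The first bound in \eqref{khin} is Khintchine's inequality. Applying it twice, with Minkowski's inequality in $L_{p/2}$, gives the second. Estimate \eqref{hit} is due to Hitczenko \cite{Hit}. Estimate \eqref{chaos} is a form of a result of Lata{\l}a \cite{Lat99}, and can be derived as follows. By \eqref{hit}, the left side is at most $C\|h_p(A\eps')\|_{L_p}$. The comparison of weak and strong moments of Rademacher sums \cite{DM} bounds this by a constant times
$$\EE h_p(A\eps')+\sup_{x\in D_p}\|x^\top A\eps'\|_{L_p}.$$
Use $h_p\le\sqrt p\,|\cdot|$ for the first term and \eqref{hit} for the second.
\end{proof}

All our lower bounds come from the following criterion.

\begin{lemma}\label{crit}
Let $X_{ij}=b_{ij}\xi_{ij}$, with $b_{ij}\in\{0,1\}$ and independent Weibull $(\xi_{ij})_{i\le j}$. Let $m\le n/2$, and let $Z$ be a random $m\times m$ matrix with the same law as $-Z$, such that $Z_{ij}=0$ whenever $b_{i,m+j}=0$. Suppose that $\|Z\|\ge T>0$ almost surely and
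\begin{equation}\label{dom}
\|\langle A,Z\rangle\|_{L_p}\le K\varphi_p(A)\qquad\text{for all }A\in\RR^{m\times m},\ p\ge2.
\end{equation}
Then $\UU_X(t)\ge1/2$ for all $t<c_0T/(eK)$.
\end{lemma}

\begin{proof}
Put $\kappa=c_0/(eK)$. Define $Y\in\mathcal S_n$ by $Y_{i,m+j}=Y_{m+j,i}=\kappa Z_{ij}$, with all other entries zero. Then $\|Y\|=\kappa\|Z\|>t$.

Consider a half-space $H=\{f>s\}$, and write $f(X)=\sum_{i\le j}a_{ij}\xi_{ij}$. By the support condition, $f(Y)=\kappa\langle A,Z\rangle$ with $A_{ij}=a_{i,m+j}$. Hence
\begin{equation}\label{domY}
\|f(Y)\|_{L_p}\le e^{-1}c_0\varphi_p(a),\qquad p\ge2.
\end{equation}
Call $H$ \emph{large} if $a\ne0$ and $s<c_0\varphi_2(a)$. A large half-space has $\PP\{X\in H\}\ge1/3$ by Lemma \ref{scalar}. Every other half-space satisfies $\PP\{Y\in H\}\le\PP\{X\in H\}$. Indeed, if $a=0$, then $f(X)=f(Y)=0$. Otherwise $s=c_0\varphi_p(a)$ for some $p\ge2$, and Markov's inequality and Lemma \ref{scalar} give
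$$\PP\{Y\in H\}\le e^{-p}\le\PP\{X\in H\}.$$

Suppose that $(H_k)$ covers $\{\|M\|>t\}$ and $\sum_k\PP\{X\in H_k\}<1/2$. At most one $H_k$ is large. If there is one, its threshold $s$ is positive, because $f(X)$ is symmetric and has no atoms. It therefore contains $Y$ with probability at most $1/2$. The other half-spaces contain $Y$ with total probability less than $1/2$. This is impossible, since $Y\in\bigcup_kH_k$ almost surely.
\end{proof}

For the upper bounds we need three kinds of finite sets. Parts (a) and (b) below are standard. Part (c) is a version of the theorem on random sign polytopes in \cite{GH,LPRT}.

\begin{lemma}\label{geom}
Let $1\le k\le n$ be an integer.
\begin{enumerate}
\item[(a)] For any norm on $\RR^n$, its unit ball contains a set $\NN$ of at most $(5en/k)^k$ points such that every $k$-sparse point of the ball lies in $2\conv\NN$.
\item[(b)] Let $\Sigma_k$ consist of the vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero coordinates. Then $\#\Sigma_k\le(2en/k)^k$ and $\conv\Sigma_k=B_\infty\cap kB_1$. In particular, if $q\ge k$, every $q$-sparse $v\in k^{-1/2}D_k$ lies in $(\sqrt q/k)\conv\Sigma_k$.
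\item[(c)] For every $q\ge\log n$ there is $W_q\subset\{\pm1\}^n$ with $\#W_q\le e^{Cq}$ and $D_q\subset C\conv W_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each $k$-dimensional coordinate subspace, take a $1/2$-net of the unit ball with at most $5^k$ points. By iteration, each point of that ball is a sum $\sum_{i\ge0}2^{-i}x_i$ with all $x_i$ in the net.

(b) The points of $\Sigma_k$ are the extreme points of $B_\infty\cap kB_1$. The vector $kv/\sqrt q$ belongs to this body, since $\|v\|_{\ell_1}\le\sqrt q$ and $\|v\|_\infty\le k^{-1/2}$.

(c) Since $h_{2q}\le\sqrt2\,h_q$, estimate \eqref{hit} and the Paley--Zygmund inequality give
$$\PP\{\langle a,\eps\rangle\ge ch_q(a)\}\ge e^{-C_1q}\qquad\text{for all }a\in\RR^n.$$
By the Sauer--Shelah lemma, affine half-spaces cut out at most $2^{(n+1)^2}$ different subsets of $\{\pm1\}^n$. So, with positive probability, a sample of $\lceil(n+1)^2e^{C_1q}\rceil$ independent sign vectors meets each of these subsets that has measure at least $e^{-C_1q}$. Let $W_q$ be such a sample. Its support function is at least $ch_q$, which means that $cD_q\subset\conv W_q$.
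\end{proof}

\section{Symmetric Weibull Random Matrix}

In this section all entries of $X$ are Weibull. We apply Lemma \ref{crit} to matrices of rank one.

\begin{proof}[Proof of Theorem \ref{main}(i)]
If $\alpha>2/3$, the law of large numbers for the first row gives $\UU_X(c\sqrt n)\ge\PP\{\|X\|>c\sqrt n\}\ge1/2$. For the other two cases, let $m$ be the power of $2$ with $n/4<m\le n/2$.

\smallskip
\emph{The case $\alpha<2/3$.} Put $p_*=n^{2\alpha/(2-\alpha)}$, so that
\begin{equation}\label{pstar}
\tau_n=n/\sqrt{p_*}=p_*^{1/\alpha-1}.
\end{equation}
Take $Z=p_*^{-1/2}\eps\eps'^{\top}$ with $\eps,\eps'\in\{\pm1\}^m$. Then $\|Z\|=m/\sqrt{p_*}\ge\tau_n/4$. By \eqref{khin},
$$\|\langle A,Z\rangle\|_{L_p}\le p|A|/\sqrt{p_*}.$$
For $p\le p_*$ this is at most $\sqrt p\,|A|$. For $p\ge p_*$ we use $|A|\le n\|A\|_\infty$ and \eqref{pstar} to bound it by
$$p\,p_*^{1/\alpha-1}\|A\|_\infty\le p^{1/\alpha}\|A\|_\infty.$$
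So \eqref{dom} holds with $K=1$, and Lemma \ref{crit} applies.

\smallskip
\emph{The case $\alpha=2/3$.} Put $k_j=m2^{-2^j}$ for $j\ge0$, and let $J$ be the largest index with $k_J\ge1$. Then $J\asymp\log\log n$, and for $1\le j\le J$,
$$k_j\le k_{j-1}/2,\qquad \sqrt{mk_j}=k_{j-1}.$$
Choose disjoint sets $I_1,\dots,I_J\subset\{1,\dots,m\}$ with $\#I_j=k_j$. Let $u_j$ be the unit vector that equals $k_j^{-1/2}\eps$ on $I_j$ and vanishes elsewhere. Take
$$Z=(u_1+\dots+u_J)\,\eps'^{\top},\qquad\text{so that}\quad\|Z\|=\sqrt{Jm}\asymp\tau_n.$$

We have $\langle A,Z\rangle=\sum_jS_j$ with $S_j=u_j^\top A\eps'$. The second bound in \eqref{khin} gives $\|S_j\|_{L_p}\le p|A|/\sqrt{k_j}$. We also have the deterministic estimates
$$|A^\top u_j|\le|A|,\qquad |A^\top u_j|\le\sqrt{mk_j}\,\|A\|_\infty=k_{j-1}\|A\|_\infty,$$
which we insert in the first bound of \eqref{khin}, conditionally on $\eps$. As $\varphi_p(A)=\sqrt p\,|A|+p^{3/2}\|A\|_\infty$, the three estimates combine to
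$$\|S_j\|_{L_p}\le\min\Big\{\sqrt{\frac p{k_j}},\ 1,\ \frac{k_{j-1}}p\Big\}\,\varphi_p(A).$$

Sum these minima over $j$. The indices with $k_j\ge p$ contribute at most $\sum_{i\ge0}2^{-i/2}<4$. Those with $k_{j-1}\le p$ contribute at most $2$. At most one index satisfies $k_j<p<k_{j-1}$, and it contributes at most $1$. So \eqref{dom} holds with $K=7$, and Lemma \ref{crit} completes the proof.
\end{proof}

\section{Symmetric Sub-Weibull Random Matrix}

We now construct covers that attain these lower bounds. We first reduce the problem to a deterministic one and cut a unit vector into slices. The slice of largest coordinates is treated in the same way for all $\alpha$. The other slices need separate arguments for $\alpha<2/3$ and for $\alpha\ge2/3$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Write $\tau=\tau_n$, $r=\tau^\alpha$ and $k_0=\lfloor r/\log n\rfloor$. In all cases $n^{\alpha/2}\le r\le\sqrt n\le\tau$.

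\smallskip
\emph{Step 1: reduction.} A \emph{family of order $q$} is a set of at most $e^{Cq}$ pairs $(x,y)$ of vectors in $\RR^n$. A matrix $M$ \emph{passes} this family at level $s$ if all its pairs satisfy
\begin{equation}\label{test}
|x^\top My|\le s\,\varphi_q(xy^\top)=s\big(\sqrt q\,|x||y|+q^{1/\alpha}\|x\|_\infty\|y\|_\infty\big).
\end{equation}
The matrices that violate one such inequality form two disjoint half-spaces. The coefficient vector $a$ of $x^\top Xy$ in the variables $(X_{ij})_{i\le j}$ satisfies $\varphi_q(a)\le2\varphi_q(xy^\top)$. By Lemma \ref{scalar}(b), for $s\ge C$ the two half-spaces have total probability at most $\exp(-cs^\alpha q)$.

We shall specify $O(\log n)$ families, each of order $q\gtrsim r$, such that every $M\in\mathcal S_n$ passing all of them at level $1$ has $\|M\|\le C\tau$. By homogeneity, the violations at level $s$ then cover $\{\|M\|>Cs\tau\}$. For all $s$ above a large constant, this gives
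$$\UU_X(Cs\tau)\le C\log n\cdot\exp(-cs^\alpha r)\le\exp\big(-c'(s\tau)^\alpha\big),$$
which is the assertion. From now on, $M$ passes at level $1$ each family that we name.

Let $u$ be a unit vector, and rank its coordinates by decreasing modulus. Denote by $u_{>k}$ the part of $u$ with ranks greater than $k$, and note that $u_{>k}\in k^{-1/2}D_k$ for real $k\ge1$. For integers $0=k_{-1}<k_0<\dots<k_J\le n$, put
$$u_j=u_{>k_{j-1}}-u_{>k_j},\qquad v_j=\tfrac12(u_{>k_{j-1}}+u_{>k_j}),\qquad z=u_{>k_J}.$$
Since $M$ is symmetric, telescoping gives
\begin{equation}\label{slice}
u^\top Mu=2\sum_{j=0}^Ju_j^\top Mv_j+z^\top Mz.
\end{equation}
Here $u_j$ is $(k_j-k_{j-1})$-sparse, $\sum_j|u_j|^2\le1$ and $|v_0|\le1$. For $j\ge1$, both $u_j$ and $v_j$ lie in $k_{j-1}^{-1/2}D_{k_{j-1}}$. It suffices to bound the modulus of \eqref{slice} by $C\tau$, using families that do not depend on $u$.

\smallskip
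\emph{Step 2: the term $j=0$.} Take $\NN$ from Lemma \ref{geom}(a) for the Euclidean norm and sparsity $k_0$. Use the family
$$\NN\times(\NN\cup\Sigma_{k_0}\cup W_r),\qquad\text{of order }r.$$
We have $u_0\in2\conv\NN$. Split $v_0$ according to the ranks of its own coordinates, with cuts at $k_0$ and $r$. By Lemma \ref{geom}, the three parts lie in $2\conv\NN$, $(\sqrt r/k_0)\conv\Sigma_{k_0}$ and $Cr^{-1/2}\conv W_r$. Since $r^{1/\alpha}=\tau$ and $\sqrt r\le k_0$, bilinearity and \eqref{test} give
$$|u_0^\top Mv_0|\lesssim(\sqrt r+\tau)+\frac{\sqrt r}{k_0}\big(\sqrt{rk_0}+\tau\big)+\frac1{\sqrt r}\big(\sqrt{rn}+\tau\big)\lesssim\tau.$$

\smallskip
\emph{Step 3: the other terms when $\alpha<2/3$.} Let $p_*$ be as in \eqref{pstar}. Then $r=p_*^{1-\alpha}$ and $2p_*\le n$. Set $k_j=2^jk_0$, and let $J$ be the first index with $k_J\ge p_*$. Since $z\in p_*^{-1/2}D_{p_*}$, the family $W_{p_*}\times W_{p_*}$ of order $p_*$ gives
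$$|z^\top Mz|\lesssim p_*^{-1}\big(n\sqrt{p_*}+p_*^{1/\alpha}\big)=2\tau.$$

Fix $1\le j\le J$, and put $k=k_{j-1}<p_*$ and $\ell=\log(ep_*/k)$. Partition $\{1,\dots,n\}$ into $R=\lceil p_*^2/k\rceil$ cells, possibly empty, each of size at most $\lceil n/R\rceil$. Let $\mathcal F$ be the collection of unions of $k$ cells. Then
$$\#\mathcal F\le(eR/k)^k\le e^{2k\ell},\qquad \#F\le nk^2/p_*^2+k\quad(F\in\mathcal F).$$
Write $w_F$ for the vector equal to $w$ on $F$ and zero elsewhere. Use the family
$$\{(w_F,w'):\ F\in\mathcal F,\ w,w'\in W_k\},\qquad\text{of order }k\ell.$$
This order is admissible, because $k\ell\ge k_0\log(ep_*/k_0)\gtrsim r$.

Both $u_j$ and $v_j$ lie in $Ck^{-1/2}\conv W_k$. The vector $u_j$ is $k$-sparse, so it is supported in some $F\in\mathcal F$, and hence lies in $Ck^{-1/2}\conv\{w_F:w\in W_k\}$. By \eqref{test} and \eqref{pstar},
\begin{align*}
|u_j^\top Mv_j|&\lesssim\frac1k\Big(\sqrt{k\ell}\,\sqrt{n(nk^2/p_*^2+k)}+(k\ell)^{1/\alpha}\Big)\\
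&\le\tau\Big(\frac k{p_*}\Big)^{1/2}\ell^{1/2}+\sqrt{n\ell}+\tau\Big(\frac k{p_*}\Big)^{1/\alpha-1}\ell^{1/\alpha}.
\end{align*}
The values of $k$ form a geometric sequence below $p_*$. The sum over $j$ is therefore at most $C\tau+C\sqrt n\log^{3/2}n\lesssim\tau$, as required.

\smallskip
\emph{Step 4: the other terms when $\alpha\ge2/3$.} Set $k_{j+1}=\lceil n^{1/4}k_j^{3/4}\rceil$ and $\rho_j=n/k_j$, so that $\rho_{j+1}\le\rho_j^{3/4}$. Let $J$ be the first index with
$$\rho_J\le\max\{16,\ n^{3/2-1/\alpha}\}.$$
Since $\rho_j\le n^{(3/4)^j}$, we have $J\lesssim1$ if $\alpha>2/3$, and $J\lesssim\log\log n$ if $\alpha=2/3$. In both cases $\sqrt{nJ}\lesssim\tau$. Also, $\rho_{j+1}\le\rho_j/2$ for $j<J$.

Take $\NN'$ from Lemma \ref{geom}(a) for the norm $\max\{|x|,\sqrt{k_J}\|x\|_\infty\}$ and sparsity $n$. The family $\NN'\times\NN'$ of order $n$ gives
$$|z^\top Mz|\lesssim\sqrt n+n^{1/\alpha}/k_J=\sqrt n+n^{1/\alpha-1}\rho_J\lesssim\sqrt n.$$

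Fix $1\le j\le J$, and put
$$k=k_{j-1},\qquad\rho=\rho_{j-1},\qquad\ell=\log(e\rho),\qquad q=k_j\log(en/k_j).$$
Then $q\ge k\ell\ge k_0\log(en/k_0)\gtrsim r$. From $k_j\le2n\rho^{-3/4}$ we obtain
\begin{equation}\label{gain}
q/\sqrt k\le2\sqrt n\,\rho^{-1/4}\ell.
\end{equation}
Write $v_j=v'+v''$, where $v'$ consists of the $\lfloor q\rfloor$ coordinates of $v_j$ of largest modulus. Then $v''\in q^{-1/2}D_q$.

By Lemma \ref{geom}(b), both $u_j$ and $v'$ lie in $(\sqrt q/k)\conv\Sigma_k$. Use the family $\Sigma_k\times\Sigma_k$ of order $k\ell$. As $1/\alpha\le3/2$, it gives
$$|u_j^\top Mv'|\le\frac q{k^2}\big(k\sqrt{k\ell}+(k\ell)^{3/2}\big)\le2\ell^{3/2}\frac q{\sqrt k}.$$

For $v''$, take $\NN_j$ from Lemma \ref{geom}(a) for the norm $N(x)=\sqrt n\,|x|+q\|x\|_\infty$ and sparsity $k_j$. Use the family $\NN_j\times W_q$ of order $q$. Its pairs satisfy $\varphi_q(xw^\top)\le\sqrt q\,N(x)\le\sqrt q$. Since $u_j\in2N(u_j)\conv\NN_j$ and $v''\in Cq^{-1/2}\conv W_q$, we get
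$$|u_j^\top Mv''|\lesssim N(u_j)\le\sqrt n\,|u_j|+\frac q{\sqrt k}.$$

Finally, add the last two bounds and sum over $j$. By \eqref{gain}, the Cauchy--Schwarz inequality and the geometric decay of $\rho_j$,
$$\sum_{j=1}^J|u_j^\top Mv_j|\lesssim\sqrt n\sum_{j=1}^J|u_j|+\sqrt n\sum_{j=0}^{J-1}\rho_j^{-1/4}\log^{5/2}(e\rho_j)\lesssim\sqrt{nJ}+\sqrt n\lesssim\tau.$$
This completes the proof.
\end{proof}

\section{Extensions and discussion}

\subsection{Structured Matrices}
We now restrict the matrix $\eps\eps'^\top$ to a sparse graph. If small subgraphs have few edges, low moments hardly distinguish its entries from independent signs.

\begin{proof}[Proof of Theorem \ref{struct}(i)]
Put $m=\lfloor n/2\rfloor$, $d=m^{1-\alpha}$ and $p_0=m^\alpha$. Choose $G\subset\{1,\dots,m\}^2$ by keeping each pair independently with probability $d/m$. With probability tending to one, every row and column of $G$ has between $d/2$ and $2d$ elements, and
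\begin{equation}\label{sparse}
\#\big(G\cap(I\times I')\big)\le8k\log n\qquad\text{whenever }\#I=\#I'=k\le\lceil p_0\rceil.
\end{equation}
The first property follows from Chernoff's inequality. For the second, the count is binomial with mean at most $2k$, so it exceeds $8k\log n$ with probability at most $e^{4k}n^{-8k}$, and there are at most $n^{2k}$ pairs $(I,I')$.

Fix such a $G$. Let $b_{i,m+j}=b_{m+j,i}=\mathbf 1_G(i,j)$, and let all other $b_{ij}$ vanish. By \eqref{lvhy}, $\EE\|X\|\asymp\sigma\asymp\sqrt d$. Take
$$Z_{ij}=\eps_i\eps'_j\mathbf 1_G(i,j).$$
This matrix has the same norm as $\mathbf 1_G$, so $\|Z\|\ge d/2$.

To check \eqref{dom}, we may assume that $A$ is supported on $G$. Let $x,y\in D_p$. If $p\ge p_0$, then $d\le p^{1/\alpha-1}$, and bounding $\|A\|$ by row and column sums gives
$$x^\top Ay\le p\|A\|\le2pd\|A\|_\infty\le2p^{1/\alpha}\|A\|_\infty.$$
If $p\le p_0$, we use that the vectors $(x_i^2)$ and $(y_j^2)$ lie in $\conv\Sigma_{\lceil p\rceil}\subset\RR^m$. By the Cauchy--Schwarz inequality and \eqref{sparse},
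$$x^\top Ay\le|A|\Big(\sum_{(i,j)\in G}x_i^2y_j^2\Big)^{1/2}\le4\sqrt{p\log n}\,|A|.$$
Thus \eqref{chaos} yields \eqref{dom} with $K=C\sqrt{\log n}$. Lemma \ref{crit} gives $\UU_X(cd/\sqrt{\log n})\ge1/2$, and $d\asymp\sigma n^{(1-\alpha)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{struct}(ii)]
Assume $\sigma=1$, and put $d=n^{1-\alpha}$ and $p_0=n^\alpha$. Write $M=M'+M''$, where $M'$ keeps the entries at which $b_{ij}>d^{-1/2}$. For those entries impose $|M_{ij}|\le b_{ij}(4\log n)^{1/\alpha}$. The failure probabilities add up to at most $n^{-2}$. These $b_{ij}$ sum to at most $\sqrt d$ in each row, so the inequalities imply $\|M'\|\lesssim\sqrt d\log^{1/\alpha}n$.

Let $x,y\in B_\infty$. The coefficient vector of $x^\top X''y$ in the variables $\xi_{ij}$ has Euclidean norm at most $2|x|$ and entries of modulus at most $2d^{-1/2}$. By Lemma \ref{scalar}(b), for $s\ge C$ the inequality
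\begin{equation}\label{test2}
|x^\top M''y|\le s\big(\sqrt q\,|x|+q^{1/\alpha}d^{-1/2}\big)
\end{equation}
fails for $M=X$ with probability at most $\exp(-cs^\alpha q)$.

Impose \eqref{test2} on $W_{p_0}\times W_{p_0}$ with $q=p_0$. For each $k=1,2,4,\dots$ below $p_0$, impose it on $\Sigma_k\times W_{k\log n}$ with $q=k\log n$. Each family has at most $e^{Cq}$ pairs, and $q\ge\log n$. So, if $s$ is a large constant, the failure probabilities again add up to at most $n^{-2}$.

Apply \eqref{slice} to $M''$, now with $k_j=2^j$ for $j\ge0$ and with $J$ the first index such that $k_J\ge p_0$. For $k=\max\{1,k_{j-1}\}$ we have $u_j\in k^{-1/2}\conv\Sigma_k$ and $v_j\in Ck^{-1/2}\conv W_{k\log n}$. Hence
\begin{align*}
|u_j^\top M''v_j|&\lesssim\sqrt{\log n}+k^{1/\alpha-1}d^{-1/2}\log^{1/\alpha}n,\\
|z^\top M''z|&\lesssim\sqrt{n/p_0}+p_0^{1/\alpha-1}d^{-1/2}.
\end{align*}
Since $\alpha<1$ and $n/p_0=p_0^{1/\alpha-1}=d$, summation gives $\|M''\|\lesssim\sqrt d\log^{1/\alpha}n$.
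\end{proof}

\subsection{Dependent Entries}
The authors of \cite{DSW} also raise the problem of finding a substitute for Slepian's inequality beyond the Gaussian case. One natural substitute would say that smaller moments of linear forms imply a smaller expected norm, up to a constant. For the Weibull matrix this holds exactly when $\alpha>2/3$.

\begin{theorem}\label{dep}
Let $0<\alpha\le1$, $n\ge n_0(\alpha)$, and let $X$ be the Weibull matrix of Theorem \ref{main}(i). Let $\mathcal Y$ be the class of random elements $Y$ of $\mathcal S_n$ such that $\|f(Y)\|_{L_p}\le\|f(X)\|_{L_p}$ for every linear form $f$ and every $p\ge2$. Then
$$\sup_{Y\in\mathcal Y}\EE\|Y\|\asymp\tau_n,$$
and every $Y\in\mathcal Y$ satisfies $\PP\{\|Y\|>t\}\le\exp(-ct^\alpha)$ for $t\ge C\tau_n$.
\end{theorem}

\begin{proof}
For $Y\in\mathcal Y$, Lemma \ref{scalar}(a) gives $\|x^\top Yy\|_{L_p}\lesssim\varphi_p(xy^\top)$. Section 4 uses the law of the matrix only through this moment bound and Markov's inequality. It therefore gives the tail estimate, and integration gives $\EE\|Y\|\lesssim\tau_n$.

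For the lower bound, take $Y=X$ if $\alpha>2/3$. Otherwise take the matrix $Y$ in the proof of Lemma \ref{crit}, with $Z$ as in Section 3. It has $\|Y\|\gtrsim\tau_n$ almost surely. By \eqref{domY} and Lemma \ref{scalar}(a), a constant multiple of it belongs to $\mathcal Y$.
\end{proof}

\subsection{Discussion}
The lower bounds in Theorems \ref{main} and \ref{struct} concern unions of half-spaces. They do not restrict arguments that first truncate the entries, condition on their moduli, or expand traces. Theorem \ref{dep} explains why some further input of this kind is needed for $\alpha\le2/3$: upper bounds on the moments of linear forms do not imply \eqref{true}.

The two parts of Theorem \ref{struct} differ by a factor $\log^{1/\alpha+1/2}n$, and we have not determined the correct logarithmic factor. It would also be interesting to find, for each individual pattern $(b_{ij})$, the order of the least $t$ with $\UU_X(t)<1/2$.

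\end{document}
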